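\documentclass{amsart}

\usepackage{amssymb,amsthm}
\usepackage{mathptmx}
\usepackage{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Stationarity and the Law of Maturity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
According to the \textit{gambler's belief}, an outcome that is behind in the sample is more likely to come next. This belief is known to be compatible with finite exchangeability and incompatible with infinite exchangeability. We ask what happens when exchangeability is weakened to stationarity. No infinite stationary sequence satisfies the belief. Its weak form, in which an outcome that is behind is never less likely, does survive, and we find all of its stationary models. For two outcomes, they are the mixtures of the fair coin and of the steps of reflecting random walks. For three or more outcomes, they are the mixtures of the fair die and of finitely many card-shuffling schemes. Over $N$ tosses of a coin, stationarity allows the belief a strength of exact order $N^{-1/2}$, against $N^{-1}$ under exchangeability. The representation theorem for coins has a finite form with the optimal error $N^{-1/2}$.
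\end{abstract}

\maketitle

\section{Introduction}

A gambler who follows the \textit{law of maturity} expects an outcome that has fallen behind to catch up. This expectation is sometimes correct:

\begin{itemize}
  \item When cards are dealt from a shuffled deck, the suit seen least often is the most likely to come next.
  \item When patients are allocated by the biased coin of \citet{efron}, the treatment used less often is the more likely to come next.
\end{itemize}

In both examples the observer counts from the start of the process. This paper asks whether the law can be held by a gambler who joins a game in progress and considers the moment of arrival irrelevant. The symmetry that expresses this judgment is stationarity.

The law has so far been compared with a stronger symmetry, exchangeability. \citet{rw} [hereafter, RW] and \citet{op} [hereafter, OP] give two descriptions of the law and show that each conflicts with infinite exchangeability. \citet{bswp} [hereafter, BSWP] ask which weaker symmetries support the law. They show that finite exchangeability supports both descriptions for binary outcomes.

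In order to state these descriptions, let $\X=(X_1,X_2,\ldots)$ take values in $[k]=\{1,\ldots,k\}$ and let $\X_n=(X_1,\ldots,X_n)$. We speak of a \textit{die} if $k\geq 3$. If $k=2$, we speak of a \textit{coin} and label the outcomes $\pm1$. A sample $\x_n$, with $n\geq0$, is \textit{possible} if it has positive probability. In that case $c_i$ denotes the number of occurrences of $i$ in $\x_n$, and $p(i|\x_n)=P(X_{n+1}=i|\X_n=\x_n)$. The descriptions in OP and RW are, respectively:

\begin{definition}[gambler's belief]
For every possible sample and all outcomes $i,j$,
\begin{itemize}
  \item[(G1)] if $c_i<c_j$, then $p(i|\x_n)>p(j|\x_n)$;
  \item[(G2)] if $c_i=c_j$, then $p(i|\x_n)=p(j|\x_n)$.
\end{itemize}
\end{definition}

\begin{definition}[belief in maturity]
For a coin, $P(X_{n+1}=1|X_1=\cdots=X_n=-1)$ is increasing in $n$.
\end{definition}

Condition (G2) is automatic in an exchangeable model that treats the outcomes symmetrically. For such models of $N$ tosses, BSWP prove that the \textit{gambler's belief} holds exactly when the number of successes is, in their sense, tighter than the Binomial$(N,1/2)$. Without exchangeability (G2) is a real restriction, so we also consider a less demanding description:

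\begin{definition}[weak gambler's belief]
For every possible sample and all outcomes $i,j$, if $c_i<c_j$, then $p(i|\x_n)\geq p(j|\x_n)$.
\end{definition}

Non-exchangeable models of the gambler's fallacy are common in economics. In \citet{rabin} outcomes are drawn from a periodically renewed urn. In \citet{rv} the agent expects a discounted sum of past shocks to be reversed. \citet{np} axiomatize belief in mean reversion and represent it by a self-correcting coin. We know of no earlier work that determines which stationary laws satisfy the \textit{gambler's belief} or its weak form.

Section \ref{model} defines stationarity and two families of stationary models. Section \ref{results} shows that the \textit{gambler's belief} has no infinite stationary model and that these two families, together with independent trials, generate all models of the weak belief. It then gives sharp rates for a finite number of tosses. The proofs follow the discussion in Section \ref{discussion}.

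\section{Stationary models}
\label{model}

\begin{definition}[stationarity]
$\X_N$ is stationary if $(X_1,\ldots,X_{N-1})$ and $(X_2,\ldots,X_N)$ have the same law. The infinite sequence $\X$ is stationary if every $\X_N$ is. A belief holds for $\X_N$ if it holds for all samples of size $n<N$.
\end{definition}

Every exchangeable model is stationary. The inequality $p(i|\x_n)\geq p(j|\x_n)$ can be written as $P(\x_n,i)\geq P(\x_n,j)$, which is linear in $P$. Hence mixing preserves the \textit{weak gambler's belief}, and likewise (G2) and stationarity.

The first family consists of coins that are fair except at two hidden barriers.

\begin{definition}[reflecting coin]
Let $L$ be a positive integer. Let $(Z_t)$ be the Markov chain on $\{0,\ldots,L\}$ that moves from $0$ to $1$, from $L$ to $L-1$, and from any other state to each neighbor with probability $1/2$. Give $Z_0$ the stationary law $\pi_L$, which has mass $1/(2L)$ at each endpoint and $1/L$ at each other state. $P_L$ is the law of the steps $X_t=Z_t-Z_{t-1}$. $P_\infty$ is the law of independent fair tosses.
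\end{definition}

The second family is obtained by dealing from small decks.

\begin{definition}[shuffling model]
Let $\D=(D_1,\ldots,D_r)$, $r\geq1$, be a partition of $[k]$ into nonempty decks, arranged in a cycle. Deal out $D_1,\ldots,D_r,D_1,\ldots$ in turn, each time in an independent and uniformly random order. $Q_{\D}$ is the law of this sequence after an independent number of cards, uniform on $\{0,\ldots,k-1\}$, is deleted from its beginning.
\end{definition}

These are stationary versions of known allocation rules. $P_L$ corresponds to the big stick design of \citet{sw}, and the shuffling model with one deck corresponds to permuted blocks of size $k$.

\section{Results}
\label{results}

\subsection{Gambler's Belief}

The first result shows that the conflict found in OP needs neither exchangeability nor a symmetric prior. Invariance under shifts already produces it.

\begin{theorem}[gambler's belief]
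\label{thm:none}
Let $\X$ be an infinite stationary sequence.
\begin{enumerate}
  \item If the weak gambler's belief and (G2) hold, then the $X_t$ are independent and uniform. In particular, $\X$ cannot satisfy the gambler's belief.
  \item (G1) alone holds iff $k=2$ and the two outcomes alternate with probability one.
\end{enumerate}
\end{theorem}

The next two subsections determine what remains when strictness and the condition on ties are both dropped.

\subsection{Weak Gambler's Belief for Coins}

A reflecting coin favors $-1$ only when $Z_t$ is at its upper barrier. At that moment $-1$ cannot be ahead, no matter when the count began. Thus $P_L$ satisfies the weak belief. The following theorem states that there is no other mechanism.

\begin{theorem}[representation for coins]
\label{thm:coin}
An infinite stationary coin satisfies the weak gambler's belief iff its law is $\sum_L w_LP_L$ for a probability distribution $w$ on $\{1,2,\ldots,\infty\}$. The distribution $w$ is unique.
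\end{theorem}

As in de Finetti's theorem, a qualitative judgment about observables produces a parameter and a prior. Here the parameter is the largest lead that one outcome can ever gain over the other. The prior can be read off from the probabilities of streaks.

\begin{proposition}
\label{prop:streak}
In Theorem \ref{thm:coin}, let $u_n=2^{n+1}P(X_1=\cdots=X_{n+1}=-1)$ for $n\geq0$. Then
\[
u_n=\sum_L w_L\Big(1-\frac nL\Big)_+,\qquad w_L=L(u_{L-1}-2u_L+u_{L+1}),\qquad w_\infty=\lim_n u_n .
\]
The sequences that occur are exactly the nonnegative, nonincreasing, convex sequences with $u_0=1$.
\end{proposition}

This links the descriptions in OP and RW. Under stationarity and the weak belief, the predictions after streaks determine all other predictions. A streak of length $n\geq1$ ends with probability $1-u_n/(2u_{n-1})$. For $u_n=1/(n+1)!$ this probability is $1-1/(2n+2)$. Hence the \textit{belief in maturity} and the \textit{weak gambler's belief} can be held together about an infinite stationary sequence.

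One might expect a similar family for a gambler who tracks an event of chance $\theta\neq1/2$, such as rolling a six. No such family exists.

\begin{proposition}
\label{prop:biased}
Let $\theta\in(0,1)$, $\theta\neq1/2$, and let $\X$ be an infinite stationary coin. Assume that $p(1|\x_n)\geq\theta$ whenever $c_1<n\theta$ and that $p(1|\x_n)\leq\theta$ whenever $c_1>n\theta$. Then the $X_t$ are independent, with $P(X_t=1)=\theta$.
\end{proposition}

\subsection{Weak Gambler's Belief for Dice}

Theorem \ref{thm:coin} suggests that the models for dice should be random walks reflected inside regions of arbitrary size in dimension $k-1$. In fact, only finitely many extreme models exist.

\begin{theorem}[representation for dice]
\label{thm:die}
Let $k\geq3$. An infinite stationary sequence satisfies the weak gambler's belief iff its law is a mixture of the independent uniform law and of the shuffling models $Q_{\D}$. The weights are unique.
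\end{theorem}

There are $\sum_{r}(r-1)!\,S(k,r)$ shuffling models, where $S(k,r)$ is the number of partitions of $[k]$ into $r$ sets. This gives $6$ models for $k=3$ and $1082$ for $k=6$. Only the model with one deck is invariant under relabeling of the outcomes.

In a shuffling model two counts never differ by more than $2$. Therefore, as soon as one face leads another by $3$, the gambler of Theorem \ref{thm:die} is certain that the die is fair and predicts $1/k$ from then on. For a coin, by contrast, the belief can outlast streaks of any length.

Theorem \ref{thm:die} also applies to the first example in the introduction. Deal out and reshuffle an ordinary deck indefinitely, and let the observer arrive at a random time. The sequence of suits is ergodic and is not on the list. Hence, after some sample, this observer must strictly favor a suit that is ahead of another.

\subsection{Finite Stationarity}

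We now return to the setting of BSWP, a coin tossed $N$ times. Under the \textit{gambler's belief} each toss is marginally fair, and the second toss reverses the first with probability $(1+\rho)/2$, where $\rho=-E[X_1X_2]$. We call $\rho$ the \textit{strength} of the belief. For an exchangeable model, $E(X_1+\cdots+X_N)^2\geq0$ gives $\rho\leq1/(N-1)$. Stationary models can do much better.

\begin{theorem}[strength of the belief]
\label{thm:strength}
Let $\rho_N$ be the supremum of $\rho$ over the stationary coins $\X_N$ that satisfy the gambler's belief. Then $\rho_N\leq(N-1)^{-1/2}$ for $N\geq2$ and, as $N\to\infty$,
\[
\Big(\frac18-o(1)\Big)\sqrt{\frac{2}{\pi N}}\;\leq\;\rho_N\;\leq\;(1+o(1))\sqrt{\frac{2}{\pi N}} .
\]
\end{theorem}

The lower bound comes from a coin that is fair except when its running total sets a record over at least $N$ tosses.

The same exponent governs the finite form of Theorem \ref{thm:coin}. Let $d_m(P,Q)$ be the largest value of $|P(F)-Q(F)|$ over the events $F$ determined by $\X_m$. Define
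\[
\Delta_{m,N}=\sup_P\,\inf_w\; d_m\Big(P,\sum_Lw_LP_L\Big),
\]
where $P$ ranges over the stationary coins $\X_N$ that satisfy the \textit{weak gambler's belief}.

\begin{theorem}[finite representation]
\label{thm:finite}
For each $m\geq3$ there is a constant $C_m$ such that, for all $N\geq m$,
\[
\rho_N/2\;\leq\;\Delta_{m,N}\;\leq\; C_mN^{-1/2}.
\]
Thus $\Delta_{m,N}$ has exact order $N^{-1/2}$.
\end{theorem}

For comparison, the error in the finite form of de Finetti's theorem has order $1/N$ for fixed $m$ \citep{df}.

\section{Discussion}
\label{discussion}

Infinite exchangeability combines an unlimited horizon with indifference to the order of the observations. BSWP recover the \textit{law of maturity} by limiting the horizon. The results above describe the effect of replacing indifference to order by indifference to the starting time:

\begin{itemize}
  \item With an unlimited horizon only the weak belief remains. It commits the gambler to a specific account of the process, made of hidden barriers for a coin and of small reshuffled decks for a die.
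  \item With $N$ tosses the full belief remains. Its largest strength exceeds that of every exchangeable model by a factor of order $\sqrt N$.
\end{itemize}

The explanation is that a stationary model must serve every arrival time at once. An outcome can be due only if it is ahead for none of the observers who have arrived so far, and this happens only at an extreme of the running count. Models that discount the past, such as that of \citet{rv}, avoid this constraint because they do not rank outcomes by their total counts.

Theorems \ref{thm:strength} and \ref{thm:finite} concern coins only, and we have not determined the corresponding rates for dice. The sharp constant in Theorem \ref{thm:strength} and the best dependence of $C_m$ on $m$ are also left open.

\begin{thebibliography}{99}

\bibitem[Atkinson(1976)]{atkinson}
G.~Atkinson. Recurrence of co-cycles and random walks. \emph{J. London Math. Soc. (2)}, 13:486--488, 1976.

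\bibitem[Bonassi et~al.(2014)]{bswp}
F.~V. Bonassi, R.~B. Stern, S.~Wechsler, and C.~M. Peixoto. Exchangeability and the law of maturity. arXiv:1404.6572, 2014.

\bibitem[Davis(1996)]{davis}
B.~Davis. Weak limits of perturbed random walks and the equation $Y_t=B_t+\alpha\sup\{Y_s:s\leq t\}+\beta\inf\{Y_s:s\leq t\}$. \emph{Ann. Probab.}, 24:2007--2023, 1996.

\bibitem[Diaconis and Freedman(1980)]{df}
P.~Diaconis and D.~Freedman. Finite exchangeable sequences. \emph{Ann. Probab.}, 8:745--764, 1980.

\bibitem[Efron(1971)]{efron}
B.~Efron. Forcing a sequential experiment to be balanced. \emph{Biometrika}, 58:403--417, 1971.

\bibitem[Feller(1968)]{feller}
W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, vol.~I, 3rd ed. Wiley, 1968.

\bibitem[Kesten(1975)]{kesten}
H.~Kesten. Sums of stationary sequences cannot grow slower than linearly. \emph{Proc. Amer. Math. Soc.}, 49:205--211, 1975.

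\bibitem[Noor and Payr\'o(2026)]{np}
J.~Noor and F.~Payr\'o. Belief in mean reversion and the law of small numbers. \emph{Theoretical Economics}, forthcoming; version of April 2026.

\bibitem[O'Neill and Puza(2005)]{op}
B.~O'Neill and B.~D. Puza. In defence of the reverse gambler's belief. \emph{Math. Sci.}, 30:13--16, 2005.

\bibitem[Rabin(2002)]{rabin}
M.~Rabin. Inference by believers in the law of small numbers. \emph{Quart. J. Econ.}, 117:775--816, 2002.

\bibitem[Rabin and Vayanos(2010)]{rv}
M.~Rabin and D.~Vayanos. The gambler's and hot-hand fallacies: theory and applications. \emph{Rev. Econ. Stud.}, 77:730--778, 2010.

\bibitem[Rodrigues and Wechsler(1993)]{rw}
F.~W. Rodrigues and S.~Wechsler. A discrete Bayes explanation of a failure-rate paradox. \emph{IEEE Trans. Reliab.}, 42:132--133, 1993.

\bibitem[Soares and Wu(1983)]{sw}
J.~F. Soares and C.~F.~J. Wu. Some restricted randomization rules in sequential designs. \emph{Comm. Statist. Theory Methods}, 12:2017--2034, 1983.

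\bibitem[Spitzer(1964)]{spitzer}
F.~Spitzer. \emph{Principles of Random Walk}. Van Nostrand, 1964.

\end{thebibliography}

\section*{Proofs}

Extend the stationary sequence to all times $t\in\mathbb Z$. Given a real function $f$ on the outcomes, define its \textit{walk} by $H_0=0$ and $H_t-H_{t-1}=f(X_t)$. Let $\underline H$ and $\overline H$ be the infimum and supremum of $H$ over $\mathbb Z$, possibly infinite. Put
\[
T_n=H_0-H_{-n},\qquad \F_n=\sigma(X_{1-n},\ldots,X_0),\qquad M_t=E[f(X_{t+1})\,|\,X_s,\ s\leq t].
\]
We call $f$ \textit{reverting} if, almost surely,
\begin{equation}
\label{eq:revert}
T_n\,E[f(X_1)|\F_n]\leq0\qquad\text{for every } n\geq1 .
\end{equation}
The weak gambler's belief says that $\one_{\{i\}}-\one_{\{j\}}$ is reverting for all $i\neq j$. By martingale convergence, $E[f(X_1)|\F_n]\to M_0$ almost surely.

Part (i) of the first lemma is a version of the recurrence of stationary sums with mean zero \citep{kesten,atkinson}. We include the short argument.

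\begin{lemma}
\label{lem:extreme}
If $f$ is reverting, then $Ef(X_1)=0$ and, almost surely, for every $t$:
\begin{itemize}
  \item[(i)] $\inf_{s\leq t}H_s=\underline H$ and $\sup_{s\leq t}H_s=\overline H$;
  \item[(ii)] $M_t>0$ implies $H_t=\underline H$, and $M_t<0$ implies $H_t=\overline H$.
\end{itemize}
Conversely, (ii) implies that $f$ is reverting.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:extreme}]
Let $\mathcal I$ be the invariant $\sigma$-field and $\mu=E[f(X_1)|\mathcal I]$. By the ergodic theorem $T_n/n\to\mu$, so $\mu$ is a function of $(X_s)_{s\leq0}$. Dividing \eqref{eq:revert} by $n$ and passing to the limit gives $\mu M_0\leq0$. On the other hand, $E[\mu M_0]=E[\mu f(X_1)]=E[\mu^2]$. Hence $\mu=0$. In particular $Ef(X_1)=0$ and $\max_{0\leq t\leq n}|H_t|=o(n)$ almost surely.

Fix $\varepsilon>0$ and call $t$ a \textit{low} if $H_s\geq H_t+\varepsilon$ for all $s<t$. The walk drops by at least $\varepsilon$ from one low to the next, so there are $o(n)$ lows in $[1,n]$. By stationarity and bounded convergence, each $t$ is a low with probability zero. Since $\varepsilon$ is arbitrary, $H_t\geq\inf_{s<t}H_s$ for every $t$. Thus $\inf_{s\leq t}H_s$ does not depend on $t$. The same argument applies to the supremum, which proves (i).

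If $H_0>\underline H$, then (i) gives infinitely many $n$ with $T_n>0$. For these $n$ we have $E[f(X_1)|\F_n]\leq0$, and so $M_0\leq0$. Likewise $H_0<\overline H$ gives $M_0\geq0$. By stationarity, (ii) follows.

Conversely, (ii) gives $T_nM_0\leq0$, and conditioning on $\F_n$ gives \eqref{eq:revert}.
\end{proof}

\begin{lemma}
\label{lem:components}
If $f$ is reverting, then it is reverting under almost every ergodic component.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:components}]
Every invariant event agrees almost surely with an event determined by $(X_s)_{s\leq0}$. Hence $E[\one_F(f(X_1)-M_0)|\mathcal I]=0$ for each of the countably many events $F\in\bigcup_n\F_n$. Therefore, under almost every component, the same function $M_0$ is a version of the conditional mean of $f(X_1)$ given the past. Property (ii) holds almost surely, so it also holds under almost every component. Now apply the converse in Lemma \ref{lem:extreme}.
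\end{proof}

\begin{lemma}
\label{lem:barriers}
Let $\X$ be ergodic and $f$ reverting, and assume that $P(M_0\neq0)>0$. Then $L=\overline H-\underline H$ is a finite positive constant. The process $Z_t=H_t-\underline H$ is stationary, $Z_t$ is a function of $(X_s)_{s\leq t}$, and $Z_t$ takes each of the values $0$ and $L$ with positive probability. Moreover, $M_t=0$ whenever $0<Z_t<L$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:barriers}]
Since $EM_0=0$, both signs of $M_0$ have positive probability. By (ii), so do the events $H_0=\underline H$ and $H_0=\overline H$. The events $\underline H>-\infty$ and $\overline H<\infty$ are invariant, and hence have probability one. The invariant variable $L$ is constant, and it is positive because $f(X_1)$ is not almost surely zero. The remaining claims follow from (i) and (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:none}]
Let $f=\one_{\{i\}}-\one_{\{j\}}$, with $i\neq j$. It is reverting under the hypothesis of either part.

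(1) The walk has steps in $\{-1,0,1\}$. By (i), it visits every integer between $\underline H$ and $\overline H$ at arbitrarily early times. Thus $T_n=0$ for infinitely many $n$. For these $n$, (G2) gives $E[f(X_1)|\F_n]=0$, so $M_0=0$. Since $i$ and $j$ are arbitrary, $X_1$ is uniform given the whole past. The resulting independent sequence violates (G1).

(2) Assume (G1). If $X_0=i$, then $H_0>H_{-1}$, so $M_0\leq0$ by (ii). Hence a possible sample that ends in $i$ has $p(i|\x_n)\leq p(j|\x_n)$ for every $j$. By (G1), the last outcome of a possible sample always has the largest count.

Suppose that a possible sample has $c_j\geq c_i+2$. Then $p(i|\x_n)>0$ by (G1), and appending $i$ contradicts the previous paragraph. So counts never differ by more than one. It follows that any $k$ consecutive outcomes are distinct and that $X_{t+k}=X_t$. After a sample of size $k+1$ the next outcome is therefore certain, while (G1) gives positive probability to $k-1$ outcomes. Hence $k=2$ and the outcomes alternate. Conversely, the alternating coin satisfies (G1).
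\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coin}]
Take $f(x)=x$. Under $P_L$, with $L$ finite,
\[
T_n\,E[X_1|Z_s,\ s\leq0]=(Z_0-Z_{-n})(\one_{\{Z_0=0\}}-\one_{\{Z_0=L\}})\leq0 .
\]
Conditioning on $\F_n$ gives \eqref{eq:revert}. The same holds trivially for $P_\infty$, and hence for all mixtures.

For the converse, by Lemma \ref{lem:components} it suffices to identify the ergodic models. If $M_0=0$ almost surely, the law is $P_\infty$. Otherwise Lemma \ref{lem:barriers} gives a stationary process $Z_t\in\{0,\ldots,L\}$ with steps $X_t$. Given the past, its next step is fair at interior states and forced at the endpoints. So the law is $P_L$.

The laws $P_L$ are concentrated on the disjoint events $\overline H-\underline H=L$, which gives uniqueness.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:streak}]
Under $P_L$, with $L$ finite, a run of $n+1$ downward steps can start from any of the $(L-n)_+$ states in $\{n+1,\ldots,L\}$. Each of these states, including $L$, contributes probability $2^{-n-1}/L$. This gives the formula for $u_n$. It shows that $u$ has the stated shape, and second differences and the limit recover $w$.

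Conversely, let $u$ have the stated shape and define $w$ by the formulas. The differences $u_r-u_{r+1}$ decrease to zero, so $w\geq0$ and
\[
\sum_{n<L<\infty}w_L\Big(1-\frac nL\Big)=\sum_{r\geq n}\ \sum_{r<L<\infty}\frac{w_L}{L}=\sum_{r\geq n}(u_r-u_{r+1})=u_n-w_\infty .
\]
The case $n=0$ shows that $w$ has total mass one.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:biased}]
By symmetry assume that $\theta<1/2$. The hypothesis says that $f=\one_{\{1\}}-\theta$ is reverting. By Lemma \ref{lem:components} we may assume ergodicity, and we must show that $M_0=0$ almost surely. If not, Lemma \ref{lem:barriers} applies. Steps of size $1-\theta$ occur, so $L\geq1-\theta>\theta$. With positive probability $Z_0=L$, and then $Z_1=L-\theta\in(0,L)$. In that case $M_1=0$, so with conditional probability $\theta$ we have $Z_2=L+1-2\theta>L$. This is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:die}]
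Let $H^{ij}$ be the walk of $\one_{\{i\}}-\one_{\{j\}}$. Observe that $H^{ij}+H^{jl}=H^{il}$. For $i\neq j$, say that $i$ \textit{blocks} $j$ at time $t$ if $H^{ij}_t=\underline H^{ij}$.

First consider $Q_{\D}$, and condition on the past and on the position in the cycle. Outcome $i$ is more likely than $j$ only if $i$ remains in the current deck and $j$ does not. If $j$ has already been dealt from this deck, then $H^{ij}$ is one below the value that it takes between decks. If $j$ belongs to another deck, then $i$ and $j$ alternate and it is the turn of $i$. In both cases $i$ blocks $j$. As in the proof of Theorem \ref{thm:coin}, this gives \eqref{eq:revert}, and all the stated mixtures satisfy the belief.

Each $Q_{\D}$ is a function of a stationary irreducible finite Markov chain, and so is ergodic. The decks and their cyclic order can be recovered from almost every path, since $i$ and $j$ share a deck iff $\overline H^{ij}-\underline H^{ij}=2$. This difference is infinite under the independent law. Hence the weights are unique.

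By Lemma \ref{lem:components}, it remains to identify the ergodic models of the belief. Let $g_t(i)=P(X_{t+1}=i|X_s,\ s\leq t)$. By Lemma \ref{lem:extreme}(i), blocking is determined by the past, so a blocked outcome has $g_t(j)=0$. By Lemma \ref{lem:extreme}(ii), $g_t(i)>g_t(j)$ implies that $i$ blocks $j$. Writing $U_t$ for the set of unblocked outcomes, we conclude:
\begin{equation}
\label{eq:block}
g_t\text{ is uniform on }U_t,\text{ and every member of }U_t\text{ blocks every non-member.}
\end{equation}

If $U_0=[k]$ almost surely, the sequence is independent and uniform. Assume instead that $U_0$ equals some proper subset $U$ with positive probability. By Lemma \ref{lem:barriers}, $H^{ij}$ is bounded for $i\in U$ and $j\notin U$. By additivity, all the walks are bounded. Define the \textit{state}
\[
Z_t=\big(H^{ij}_t-\underline H^{ij}\big)_{i\neq j}.
\]
By ergodicity it takes finitely many values, and it determines $U_t=U(Z_t)$. Write $z+a$ for the state reached from $z$ by outcome $a$, and $z+D$ for the state reached when each member of $D$ occurs once. By \eqref{eq:block}, $(Z_t)$ is a Markov chain. Since it is stationary and ergodic, it is irreducible on its states of positive probability. We consider only these states.

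\textit{Step 1. If $U(z)\neq[k]$, $|U(z)|\geq2$ and $a\in U(z)$, then $U(z+a)=U(z)\setminus\{a\}$.}

Each $j\notin U(z)$ is still blocked at $z+a$, by any member of $U(z)\setminus\{a\}$. Outcome $a$ no longer blocks such a $j$, so $a\notin U(z+a)$ by \eqref{eq:block}. Thus $U(z+a)\subseteq U(z)\setminus\{a\}$. Suppose that some $i\in U(z)\setminus\{a\}$ is not in $U(z+a)$. Then $i$ is blocked at $z+a$ by a member of $U(z+a)$. Neither outcome is $a$, so $i$ was already blocked at $z$. This contradiction proves the claim.

Consequently, from any state with $U(z)\neq[k]$, the process deals out $U(z)$ in uniformly random order and arrives at $z+U(z)$.

\textit{Step 2. Assume that $U(z)=[k]$ for some state.}

By irreducibility we can choose $z$ and $a$ with $U(z)=[k]\neq U(z+a)$. The occurrence of an outcome $b$ can newly block only $b$ itself. So $U(z+b)$ is either $[k]$ or $[k]\setminus\{b\}$, and $U(z+a)=[k]\setminus\{a\}$. Let $b\neq a$ and, using $k\geq3$, choose a third outcome $c$. By Step 1, $U(z+a+b)=[k]\setminus\{a,b\}$. Hence $c$ blocks $b$ at $z+a+b$, and therefore also at $z+b$. Thus $U(z+b)=[k]\setminus\{b\}$ for every $b$. From $z$, the process deals out $[k]$ in uniformly random order and returns to $z+[k]=z$.

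\textit{Step 3. Assume that $U(z)\neq[k]$ for every state.}

The map $z\mapsto z+U(z)$ has a periodic orbit $z_0,z_1,\ldots$. From $z_0$, the process deals out the sets $D_s=U(z_s)$ in turn. All outcomes occur equally often in one period, because the state returns.

Suppose that some $D_s$ contains exactly one of $i$ and $j$. Let $L=\overline H^{ij}-\underline H^{ij}$ and let $d_s$ be the $ij$ coordinate of $z_s$. By \eqref{eq:block},
\[
(d_s,d_{s+1})=
\begin{cases}
(0,1)&\text{if } i\in D_s,\ j\notin D_s,\\
(L,L-1)&\text{if } j\in D_s,\ i\notin D_s,
\end{cases}
\]
and $d_{s+1}=d_s$ otherwise. Both displayed cases occur in every period. At some point the first is therefore followed by the second with $d$ constant in between, and so $L=1$. This means that $i$ and $j$ alternate. It also means that no $D_s$ contains both, since dealing them in either order requires $L\geq2$.

It follows that any two of the sets $D_s$ are equal or disjoint. The distinct ones partition $[k]$, and any two of them alternate. So, between successive appearances of one set, each other set appears exactly once. Hence the sets are dealt in a fixed cyclic order.

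In both Steps 2 and 3, the chain started at a suitable state deals a cycle of decks $\D$. The time averages of the distribution of an irreducible finite chain converge to its stationary law. Averaging over shifts thus shows that $\X$ has law $Q_{\D}$.
\end{proof}

From now on $\X_N$ is a stationary coin that satisfies the weak gambler's belief, and $f(x)=x$. Extend $\X_N$ to a two-sided stationary sequence, for example as a Markov chain of order $N-1$. The belief becomes
\begin{equation}
\label{eq:horizon}
(H_t-H_s)\,E[X_{t+1}|X_{s+1},\ldots,X_t]\leq0\qquad\text{whenever } 0<t-s<N .
\end{equation}
The identity in the next lemma is the usual one for the range of a walk \citep[Section 4]{spitzer}. The facts about the simple random walk used below can be found in \citet[Chapter III]{feller}.

\begin{lemma}
\label{lem:records}
Let $\nu_n=P(H_n\notin\{H_0,\ldots,H_{n-1}\})$. For $1\leq n\leq N$ and $l=\lfloor n/2\rfloor$,
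\[
\nu_n=P(H_0\notin\{H_1,\ldots,H_n\})\leq\binom{2l}{l}4^{-l}\leq n^{-1/2}.
\]
Moreover, $E[\max_{0\leq t\leq N}H_t-\min_{0\leq t\leq N}H_t]\leq2\sqrt N$ and $|EX_1|\leq2/\sqrt N$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:records}]
Let $r_n$ be the expected number of distinct values among $n+1$ consecutive positions of the walk. By stationarity, both probabilities equal $r_n-r_{n-1}$. By \eqref{eq:horizon}, from time $1$ until the first return to zero or time $N$, $|H|$ moves up with conditional probability at most $1/2$. It can therefore be coupled to stay below a simple random walk that is at $1$ at time $1$. That walk avoids zero up to time $n$ with probability $\binom{2l}{l}4^{-l}\leq(2l+1)^{-1/2}\leq n^{-1/2}$. Finally, the expected difference between the maximum and the minimum is $\sum_{n\leq N}\nu_n\leq2\sqrt N$, and it is at least $|EH_N|=N|EX_1|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strength}]
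Let $\tau=\min\{r\geq1:T_r=0\}$. By (G2), $E[X_0X_1;\tau=r]=0$ for $r<N$. Hence $\rho\leq P(\tau\geq N)=\nu_{N-1}$. Lemma \ref{lem:records} and Stirling's formula give both upper bounds.

For the lower bound we use a walk perturbed at its maxima, of the kind studied by \citet{davis}. Let $\xi_1,\ldots,\xi_{4N}$ be independent fair signs with partial sums $W_t$. Define a block $X_1,\ldots,X_{4N}$, with partial sums $H_t$, as follows. Call $t$ a \textit{peak} if $N\leq t<4N$ and $H_t>\max_{0\leq s<t}H_s$. Put $X_{t+1}=-1$ if $t$ is a peak, and $X_{t+1}=\xi_{t+1}$ otherwise.

Let $\kappa$ be the number of peaks. Then $\max_{t<4N}H_t=\max_{t<N}W_t+\kappa$. Also, $W_t-H_t$ is the sum of $1+\xi_{s+1}$ over the peaks $s<t$. It is nondecreasing in $t$, and its final value has mean $E\kappa$. Therefore
\[
E\max_{t<4N}W_t\leq E\max_{t<N}W_t+2E\kappa .
\]
Since $E\max_{t\leq n}W_t\sim\sqrt{2n/\pi}$, we obtain $E\kappa\geq(\frac12-o(1))\sqrt{2N/\pi}$.

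Concatenate independent blocks and apply a uniformly random shift in $\{0,\ldots,4N-1\}$. The result is stationary. Given the shift and the past, the next toss has mean $-1$ at a peak and mean $0$ elsewhere. At a peak, the sum of the last $n$ tosses is positive for every $1\leq n\leq N$. Hence, for $1\leq n<N$, the mean $E[X_1|\F_n]$ is nonpositive when $T_n>0$ and is zero otherwise. Moreover, $\rho=E\kappa/(4N)$.

Mix this law equally with its image under a change of all signs. This preserves $\rho$, and the mixture satisfies the weak belief and (G2) for $0\leq n<N$. Finally, mix in, with weight $\varepsilon$, the law of $N$ draws without replacement from an urn with $N$ balls of each sign. That law is stationary, makes every sample possible, and satisfies (G1) and (G2). So the final mixture satisfies the gambler's belief. Letting $\varepsilon\to0$ gives $\rho_N\geq E\kappa/(4N)$.
\end{proof}

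For the upper bound in Theorem \ref{thm:finite}, fix $m$. We may assume that $N$ is large in terms of $m$. The symbol $C_m$ denotes constants that depend only on $m$, and $x\approx y$ means $|x-y|\leq C_mN^{-1/2}$. For a window length $n$, define
\[
A_t=H_t-\min_{t-n\leq s\leq t}H_s,\qquad B_t=\max_{t-n\leq s\leq t}H_s-H_t .
\]
These will serve as the distances to the two barriers. The next lemma is a finite substitute for Lemma \ref{lem:extreme}(ii).

\begin{lemma}
\label{lem:window}
There is $n\in[N/4,N/2]$ such that, for all $a,b\in\{1,\ldots,2m\}$ and $F\in\F_m$,
\[
E[X_1;\,F,\ A_0\geq a,\ B_0\geq b]\approx0 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:window}]
Fix $a$ and $b$, and define two stopping times of $(\F_r)$ by
\[
\sigma=\min\Big\{r\geq m:\ \max_{0\leq q\leq r}T_q\geq a,\ \min_{0\leq q\leq r}T_q\leq-b\Big\},\qquad
\sigma'=\min\{r\geq\sigma:\ T_r>0\}.
\]
For $m\leq n<N$ we have $\{A_0\geq a,B_0\geq b\}=\{\sigma\leq n\}$. By \eqref{eq:horizon}, $E[X_1;F,\sigma'=r]\leq0$ for each $r\leq n$. Hence
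\[
E[X_1;F,\sigma\leq n]\leq P(\sigma\leq n<\sigma').
\]
We claim that
\begin{equation}
\label{eq:sum}
\sum_{N/4\leq n\leq N/2}P(\sigma\leq n<\sigma')\leq C_m\sqrt N .
\end{equation}
Changing all signs gives a corresponding estimate for $-E[X_1;F,\sigma\leq n]$. Adding these estimates over the finitely many pairs $(a,b)$ and choosing the best $n$ then proves the lemma.

To prove \eqref{eq:sum}, consider the event $\sigma\leq n<\sigma'$, on which $T_r\leq0$ for $\sigma\leq r\leq n$. If $\sigma=m$, take the largest $q<m$ with $T_q>0$. Then $H_{-q}$ differs from the $n-m$ positions that precede it. This case has probability at most $m\nu_{n-m}$, and contributes at most $C_m\sqrt N$ to the sum.

If $\sigma>m$, one of the two conditions that define $\sigma$ is first met at time $\sigma$. Since $T_\sigma\leq0$, it is the second. Thus $T_\sigma=-b$ and $T_q>-b$ for $q<\sigma$, while $T_q=1$ for some $q<\sigma$. Shift the window $[-n,0]$ to $[0,n]$, and put $x=H_n-1$ and $y=x+b+1$. In these terms, the walk stays above $x$ during $[0,n-\sigma]$, so $x\leq-1$. It is at $y$ at time $n-\sigma$. During $(n-\sigma,n]$ it stays below $y$ and visits $x$.

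Now, for each integer $x\leq-1$, let $y=x+b+1$ and let $\eta_x$ be the first positive time at which the walk visits $x$. Let $V_x$ be the number of times $n\in(\eta_x,N/2]$ such that $H_n=y-b$ and the walk visits $y$ during $[0,\eta_x]$ but not during $[\eta_x,n]$. By the previous paragraph, the case $\sigma>m$ contributes at most $\sum_{x\leq-1}EV_x$ to \eqref{eq:sum}.

We use the following consequence of \eqref{eq:horizon}. Observe the walk from a fixed time $s\geq0$, and consider a level $y$ at a fixed nonnegative distance below $H_s$. At each visit to $y-b$ during $[s,N/2]$, the next $b$ steps are all upward with conditional probability at least $2^{-b}$. Hence, starting from any stopping time, the number of such visits made before $y$ is next reached exceeds $v$ with conditional probability at most $(1-2^{-b})^v$.

If $x\leq-b-1$, then $y\leq H_0$. Taking $s=0$ and the stopping time $\eta_x$ gives $EV_x\leq2^bP(\eta_x\leq N)$. By Lemma \ref{lem:records}, these terms add up to at most $2^{b+1}\sqrt N$.

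There remain the $b$ values $-b\leq x\leq-1$. Let $J_s$ be the number of visits to $H_s-b$ during $[s,N/2]$ before the first return to $H_s$. By considering the last visit to $y$ before $\eta_x$, we see that $V_x\leq\max_{0\leq s\leq N/2}J_s$. A union bound over $s$ gives
\[
EV_x\leq\sum_{v\geq0}\min\{1,N(1-2^{-b})^v\}\leq C_m\log N .
\]
This proves \eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
We begin with the lower bound. The mean $E[X_1X_3]$ is $1$ under $P_1$ and $0$ under $P_\infty$. For $2\leq L<\infty$ it equals
\[
\tfrac12E[X_1;Z_1=1]-\tfrac12E[X_1;Z_1=L-1]=0,
\]
because each interior state is entered from either side with probability $1/(2L)$. So $E[X_1X_3]\geq0$ under every mixture. Under the gambler's belief, however, (G2) gives $E[(X_1-X_2)X_3]=0$, and therefore $E[X_1X_3]=-\rho$. The probabilities of $\{X_1=X_3\}$ under the two laws differ by at least $\rho/2$.

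For the upper bound, take $n$ from Lemma \ref{lem:window}. The windows $[t-n,t]$ and $[t-n+1,t+1]$ contain the same set of positions unless $H_{t-n}$ or $H_{t+1}$ occurs only once in their union. This has probability at most $2\nu_{n+1}$. Hence, outside an event of probability $\approx0$,
\begin{equation}
\label{eq:fixed}
A_t=A_0+H_t\quad\text{and}\quad B_t=B_0-H_t\qquad\text{for } 0\leq t\leq m .
\end{equation}
In particular, outside this event and for $t<m$, $A_t=0$ forces $X_{t+1}=1$ and $B_t=0$ forces $X_{t+1}=-1$.

Let $\zeta=(A_0\wedge m,B_0\wedge m)$. For a value $z=(\alpha,\beta)$ of $\zeta$, let $K_z$ be the law of the first $m$ steps of a simple random walk started at $0$ and reflected at $-\alpha$ and $\beta$. A barrier at distance $m$ or more has no effect on these steps.

\textit{Step 1. For $j\leq m$, $P(\zeta=z,\X_j=\x_j)\approx P(\zeta=z)K_z(\x_j)$.}

This is trivial for $j=0$. Assume it for some $j<m$. Let $G=\{\zeta=z,\X_j=\x_j\}$ and $h=x_1+\cdots+x_j$. If $K_z(\x_j)=0$, then $P(G)\approx0$ and both extensions of $\x_j$ satisfy the claim. Otherwise $-\alpha\leq h\leq\beta$. If $h$ is an endpoint, that barrier is at distance less than $m$, and \eqref{eq:fixed} forces the same next step as $K_z$ does. If $-\alpha<h<\beta$, then by \eqref{eq:fixed} the event $G$ agrees, up to probability $\approx0$, with
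\[
\{\X_j=\x_j,\ A_j=\alpha+h,\ B_j=\beta-h\}.
\]
Here the condition on $A_j$ is to be read with $\geq$ if $\alpha=m$, and likewise for $B_j$ if $\beta=m$. Stationarity, Lemma \ref{lem:window} and inclusion--exclusion give $E[X_{j+1};G]\approx0$. Each extension thus has probability $\approx P(G)/2$, which completes the induction.

\textit{Step 2. The law of $\zeta$.}

Let $R=A_0+B_0$, which is at least $1$. Let $I$ be either a singleton $\{L\}$, with $1\leq L<2m$, or the interval $[2m,\infty)$. The probability $P(A_t\leq a,\ A_t+B_t\in I)$ is the same for $t=0$ and $t=1$. Together with \eqref{eq:fixed}, this gives
\[
P(A_0=a,\ R\in I,\ X_1=1)\approx P(A_0=a+1,\ R\in I,\ X_1=-1).
\]
We evaluate both sides by using the forced steps at the barriers and Lemma \ref{lem:window} elsewhere. For $I=\{L\}$ the result is
\[
P(A_0=a,\ R=L)\approx P(R=L)\,\pi_L(a),\qquad 0\leq a\leq L .
\]
For $I=[2m,\infty)$, put $q_a=P(A_0=a,R\geq2m)$ and $q'_b=P(B_0=b,R\geq2m)$. The same relation and its mirror image give
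\[
2q_0\approx q_1\approx\cdots\approx q_m,\qquad 2q'_0\approx q'_1\approx\cdots\approx q'_m .
\]
By Lemma \ref{lem:records}, Step 1 and the identity $\pi_L(0)=\pi_L(L)$,
\[
0\approx EX_1\approx P(A_0=0)-P(B_0=0)\approx q_0-q'_0 .
\]
So each of the numbers $2q_0,q_1,\ldots,q_m,2q'_0,q'_1,\ldots,q'_m$ is $\approx\lambda$, where $\lambda$ is the smallest of them.

The event $R\geq2m$ gives mass $q_a$ to $\zeta=(a,m)$ for $a<m$, and mass $q'_b$ to $\zeta=(m,b)$ for $b<m$. Its remaining mass, which is at least $q_m$, goes to $(m,m)$. In particular, $P(R\geq2m)\geq2m\lambda$.

\textit{Step 3. The mixture.}

Define a probability distribution by
\[
w_L=P(R=L)\ \text{ for } L<2m,\qquad w_{2m}=2m\lambda,\qquad w_\infty=P(R\geq2m)-2m\lambda,
\]
with all other weights zero. Under $\sum_Lw_LP_L$, let $\zeta^*=(Z_0\wedge m,(L-Z_0)\wedge m)$ if $L$ is finite, and $\zeta^*=(m,m)$ otherwise. Given $\zeta^*=z$, the vector $\X_m$ has law exactly $K_z$. By Step 2, $\zeta^*$ and $\zeta$ give each value probabilities that are $\approx$ equal. By Step 1, $d_m(P,\sum_Lw_LP_L)\leq C_mN^{-1/2}$.
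\end{proof}

\end{document}
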